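# A Doubly Robust Likelihood for the Subdistribution Hazard of Time-to-event Outcomes with Competing Risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subdistribution hazards are usually fitted by a weighted pseudo-likelihood that keeps subjects in the risk set after a competing event. It needs no model for that event, but it is inefficient and relies on the censoring model. We ask whether a true likelihood can tolerate a wrong model for the competing event, and we find all that do. For each censoring distribution we construct a parameter for the competing event that is variation independent of the subdistribution hazard. With this parameter held fixed, the expected log-likelihood is maximized at the true subdistribution hazard if either the parameter or the censoring distribution is correct. Nothing else can be held fixed with the same effect. The Fine–Gray pseudo-likelihood is the limit of these likelihoods as the competing event becomes infinitely rare. In the semiparametric Fine–Gray model, their maximizer is doubly robust and locally efficient. The same family is least favorable for all time points at once, and it gives a targeted estimator of subgroup average treatment effects without recursive updating.

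## 1 Introduction

Treatment decisions under competing risks are often based on the cumulative incidence function (CIF) of one primary event, such as death in intensive care. An analyst would like to model this function without having to be right about the competing event.

Fine and Gray (1999) achieve this by weighting with the censoring distribution, and Bellach et al. (2019) express their method as a weighted pseudo-likelihood. Full likelihood methods avoid the weights but specify a model for every cause (Jeong and Fine, 2007; Mao and Lin, 2017). Scheike, Martinussen and Ozenne (2023) showed that the Fine–Gray estimator is inefficient under censoring. They obtained doubly robust estimating equations and an efficient estimator that requires solving integral equations specific to that model.

In targeted maximum likelihood estimation (TMLE), Rytgaard and van der Laan (2024) update all cause-specific hazards in small recursive steps along a one-dimensional universal least favorable submodel (van der Laan and Gruber, 2016). Li, Talisa and Chang (2024) instead target a subgroup average treatment effect (ATE) by fluctuating only the subdistribution hazard, using the pseudo-likelihood. Their fluctuation does not specify what happens to the competing event. This suggests a question. *When the subdistribution hazard moves, what must be held fixed so that the ordinary likelihood remains valid under a wrong model for the competing event?*

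We show that the question has exactly one answer, and that the answer depends on the censoring distribution. Double robustness and efficiency were previously available for the Fine–Gray model through estimating equations. Here they follow from maximizing one likelihood, whose construction does not depend on the regression model. The construction also identifies the Fine–Gray weights as a limit of true likelihoods, replaces the targeting recursion by one scalar equation, and corrects the influence function of Li et al. (2024).

Several ideas come from elsewhere. Pairing a mean parameter with a complementary canonical parameter is the mixed parametrization of Barndorff-Nielsen (1978) and Amari and Nagaoka (2000). Fitzmaurice and Laird (1993) used it to obtain robust likelihoods for complete data. Our uniqueness theorem is a censored-data counterpart of the characterization by Gourieroux, Monfort and Trognon (1984). Placing the coarsening mechanism inside an outcome model goes back to Scharfstein, Rotnitzky and Robins (1999). A related geometry appears in entropy-regularized control (Müller and Montúfar, 2024).

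Section 2 fixes notation, and Section 3 constructs the likelihood and states its properties. Section 4 relates it to the pseudo-likelihood, and Section 5 discusses limitations. Proofs are in the Web Appendices.

## 2 Setting and Notation

### 2.1 Time-to-event data with competing risks

Within a prespecified subgroup we observe $n$ independent copies of $(X,\tilde T,\tilde\Delta)$. Here $X=(A,L)$ contains a binary treatment and baseline covariates, $\tilde T=T\wedge C$, and $\tilde\Delta=1(T\le C)\Delta$ with $\Delta\in\{1,2\}$. Cause 1 is primary, and $C$ is independent of $(T,\Delta)$ given $X$. Put $N_j(t)=1(\tilde T\le t,\tilde\Delta=j)$ and $Y(t)=1(\tilde T\ge t)$.

In Sections 3.1–3.3 we condition on $X$ and suppress it. Integrals without limits run over the follow-up interval $[0,\tau]$. We write $\langle u,v\rangle=\int uv\,dt$, and $\mathcal B$ denotes the bounded Borel functions on $[0,\tau]$.

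A *censoring curve* is $G(t)=\Pr(C\ge t)$ with $G(\tau)>0$. A *pair* $\alpha=(\alpha_1,\alpha_2)$ consists of cause-specific hazards with $\log\alpha_j\in\mathcal B$. It determines
$$\alpha_+=\alpha_1+\alpha_2,\quad S(t)=e^{-\int_0^t\alpha_+},\quad f_j=S\alpha_j,\quad F_j(t)=\int_0^tf_j,\quad \lambda=\frac{f_1}{1-F_1},$$
where $\lambda$ is the subdistribution hazard. A superscript $0$ marks true values. Apart from terms free of $\alpha$, the log-likelihood of one subject is
$$\ell(\alpha)=\sum_{j=1}^2\int\log\alpha_j\,dN_j-\int Y\alpha_+\,dt .$$
The associated Kullback–Leibler divergence is $K_G(\tilde\alpha,\alpha)=E_{\tilde\alpha,G}\{\ell(\tilde\alpha)-\ell(\alpha)\}$.

### 2.2 Causal estimand

Fix $t_0\in(0,\tau]$ and let $\pi(a\mid L)=\Pr(A=a\mid L)$. Under consistency, positivity and no unmeasured confounding, the subgroup ATE is
$$\Psi=E\{F_1^0(t_0\mid 1,L)-F_1^0(t_0\mid 0,L)\}.$$

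## 3 Doubly Robust Likelihood Framework

### 3.1 A parameter for the competing event

For $j=1,2$ define
$$\eta_j^G[\alpha](t)=G(t)\log\alpha_j(t)+\int_t^\tau G(s)\alpha_+(s)\,ds. \tag{1}$$
This expression is linear in $G$, so we also use it for differences of censoring curves. The parameter to be held fixed is $\eta_2^G$. By Fubini's theorem,
$$\eta_2^G[\alpha](t)/G(t)=\log f_2(t)-E_G\{\log S(C\wedge\tau)\mid C\ge t\}. \tag{2}$$
This is the log odds of a competing event at $t$ against remaining event-free to the end of follow-up, averaged over the length of follow-up.

The reason for definition (1) is the identity
$$E_{\alpha^0,G}\,\ell(\alpha)=\langle f_1^0,\eta_1^G[\alpha]\rangle+\langle f_2^0,\eta_2^G[\alpha]\rangle-\int G\alpha_+ . \tag{3}$$
If $\eta_2^G[\alpha]$ is held fixed, the true competing-event density contributes only a constant. The first theorem shows that fixing it places no restriction on $\lambda$.

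**Theorem 1.** *Variation independence.* For every censoring curve $G$, the map $\alpha\mapsto(\log\lambda,\eta_2^G[\alpha])$ is a bijection from the set of pairs onto $\mathcal B\times\mathcal B$.

Write $\alpha(\lambda,\eta,G)$ for the inverse. To compute it, set $f_1=\lambda e^{-\int_0^t\lambda}$ and solve backward in time
$$S(t)=\sigma+\int_t^\tau(f_1+S\alpha_2),\qquad R(t)=\int_t^\tau G\Big(\frac{f_1}{S}+\alpha_2\Big),\qquad \alpha_2=e^{(\eta-R)/G}. \tag{4}$$
The scalar $\sigma$ is chosen so that $S(0)=1$, and then $\alpha_1=f_1/S$.

Our criterion is $\lambda\mapsto\ell\{\alpha(\lambda,\eta,G)\}$. It is the log-likelihood of an actual competing risks distribution, so $F_1+F_2<1$ holds automatically.

### 3.2 Double robustness and uniqueness

**Theorem 2.** *Double robustness.* Let $(\eta,G)$ be arbitrary working values. Put $\alpha=\alpha(\lambda,\eta,G)$ and $\bar\alpha=\alpha(\lambda^0,\eta,G)$. Then
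$$E_{\alpha^0,G^0}\{\ell(\bar\alpha)-\ell(\alpha)\}=K_{G^0}(\bar\alpha,\alpha)+\big\langle f_2^0-\bar f_2,\ \eta_2^{G^0-G}[\bar\alpha]-\eta_2^{G^0-G}[\alpha]\big\rangle. \tag{5}$$
Hence, if either $G=G^0$ or $\eta=\eta_2^G[\alpha^0]$, the expected criterion has its global maximum at $\lambda^0$, uniquely up to null sets.

The last term of (5) is a product of three errors: those in the competing-event density, the censoring curve and the candidate hazard.

For the converse, let $\mathcal F$ be a convex set of densities $f_1$ arising from pairs. A *completion* $\Gamma$ assigns to each $f_1\in\mathcal F$ a pair with that cause-1 density. Call $\Gamma$ *proper under $G$* if, for every pair $\alpha^0$ with $f_1^0\in\mathcal F$, the function $f_1\mapsto E_{\alpha^0,G}\,\ell\{\Gamma(f_1)\}$ is maximized at $f_1^0$. No continuity of $\Gamma$ is assumed.

**Theorem 3.** *Uniqueness.*

(a) A completion is proper under $G$ if and only if $\eta_2^G[\Gamma(f_1)]$ is the same function, up to null sets, for all $f_1\in\mathcal F$.

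(b) Suppose $\mathcal F$ contains all such densities. If $\Gamma$ is proper under both $G$ and $\tilde G$, then $\tilde G/G$ is constant almost everywhere.

By (1) and (2), holding $\alpha_2$ or $F_2$ fixed while $F_1(\tau)$ varies is not proper under any censoring curve. Part (b) shows that the dependence on $G$ cannot be removed.

### 3.3 Targeting step

For $c\in\mathcal B$, let $Q_c(t)=\int_t^\tau cf_1\,ds/S(t)$ and
$$D_c(\alpha)=\int\frac{c-Q_c}{G}\,(dN_1-Y\alpha_1dt)-\int\frac{Q_c}{G}\,(dN_2-Y\alpha_2dt).$$
Put $c_0(t)=1(t\le t_0)$ and $H=(2A-1)/\pi(A\mid L)$. With all nuisances at their true values, the efficient influence function (EIF) of $\Psi$ is (Rytgaard and van der Laan, 2024)
$$D^*=H\,D_{c_0}(\alpha^0)+F_1^0(t_0\mid1,L)-F_1^0(t_0\mid0,L)-\Psi .$$

**Theorem 4.** *A submodel that is least favorable in every direction.* Fix $\alpha$ and $G$. For each $b\in\mathcal B$, the scalar equation
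$$R_b(t)=\int_t^\tau G\big\{\alpha_1(e^{(b-R_b)/G}-1)+\alpha_2(e^{-R_b/G}-1)\big\}ds \tag{6}$$
has a unique solution. Define $\alpha^b=(\alpha_1e^{(b-R_b)/G},\ \alpha_2e^{-R_b/G})$. The pairs $\alpha^b$ are exactly those that share the value $\eta_2^G[\alpha]$. For all $b,c\in\mathcal B$ and $\epsilon\in\mathbb R$,
$$(\alpha^b)^c=\alpha^{b+c},\qquad \frac{d}{d\epsilon}\,\ell(\alpha^{b+\epsilon c})=D_c(\alpha^{b+\epsilon c}).$$

For one target, (6) gives the universal least favorable path at any $\epsilon$ in a single backward pass. For several time points, taking $b=\sum_k\epsilon_k1(t\le t_k)$ gives a multidimensional submodel whose score is the vector of efficient scores at every parameter value. In particular, the targeting flows for different time points commute.

### 3.4 Asymptotic properties

Split the sample into two equal folds. Each subject uses initial estimates $(\hat\alpha,\hat G,\hat\pi)$ computed from the other fold. We assume that all true, estimated and limiting log-hazards are bounded by a fixed constant, and that $G^0,\hat G,\pi^0,\hat\pi$ are bounded away from zero.

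Let $\mathbb P_n$ be the sample average. Let $P$ be expectation with the initial estimates held fixed, averaged over the folds. Write $\|u\|^2=P\int u^2dt$ and
$$\delta_\alpha=\|\hat\alpha-\alpha^0\|,\qquad \delta_G=\|\hat G-G^0\|,\qquad \delta_\pi=\|\hat\pi-\pi^0\|.$$

Consider first the Fine–Gray model $\log\lambda(t\mid X)=\theta(t,X)=\beta^\top Z+h(t)$, where $Z=Z(X)$ is bounded and has nonsingular covariance. Let $\Theta$ be the set on which $|\beta|+\|h\|_\infty+\mathrm{TV}(h)\le B$, with TV the total variation. Suppose the true $\theta_0$ satisfies this inequality strictly. Put
$$\alpha_\theta=\alpha\big(e^\theta,\ \eta_2^{\hat G}[\hat\alpha],\ \hat G\big),$$
and let $\hat\theta=(\hat\beta,\hat h)$ maximize $\mathbb P_n\ell(\alpha_\theta)$ over $\Theta$.

**Theorem 5.** *Maximum likelihood in the Fine–Gray model.*

(a) If $\delta_\alpha=o_p(1)$ or $\delta_G=o_p(1)$, then $|\hat\beta-\beta_0|+\|\hat h-h_0\|_2=o_p(1)$.

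(b) Suppose $\delta_G+\|\hat\alpha-\alpha^\dagger\|=o_p(n^{-1/4})$ for a fixed $\alpha^\dagger$, and either $\alpha^\dagger=\alpha^0$ or $\hat G=G^0$. Then $\hat\beta$ is asymptotically linear at $\beta_0$.

(c) If the conditions of (b) hold with $\alpha^\dagger=\alpha^0$, then $\hat\beta$ is efficient in the model that leaves the competing event, censoring and covariate distribution unrestricted.

For the subgroup ATE no regression model is assumed. Put $\hat H=(2A-1)/\hat\pi(A\mid L)$, and let $\hat\alpha_\epsilon$ be the pair of Theorem 4 built from $\hat\alpha$, $\hat G$ and $b=\epsilon\hat Hc_0$. Let $\hat\epsilon$ maximize $\mathbb P_n\ell(\hat\alpha_\epsilon)$ over $[-B,B]$, where $B$ is a sufficiently large constant. Define
$$m_\epsilon(L)=\hat F_{1,\epsilon}(t_0\mid1,L)-\hat F_{1,\epsilon}(t_0\mid0,L),\qquad \hat\Psi=\mathbb P_nm_{\hat\epsilon}.$$
This substitution estimator has the usual guarantees of a TMLE.

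**Theorem 6.** *Subgroup ATE.* If $\delta_\alpha=o_p(1)$ or $\delta_G+\delta_\pi=o_p(1)$, then $\hat\Psi$ is consistent. If both hold and $\delta_\alpha(\delta_G+\delta_\pi)=o_p(n^{-1/2})$, then $\hat\Psi-\Psi=\mathbb P_nD^*+o_p(n^{-1/2})$.

## 4 Analysis of the Fine–Gray Pseudo-likelihood

The weighted risk set and the pseudo-log-likelihood are
$$Y^w(t)=Y(t)+\int_{[0,t)}\frac{G(t)}{G(s)}\,dN_2(s),\qquad \ell_{\rm FG}(\lambda)=\int\log\lambda\,dN_1-\int Y^w\lambda\,dt.$$
Let $q(t)=\{F_1(t_0)-F_1(t)\}/\{1-F_1(t)\}$. The martingale term in Theorem 1 of Li et al. (2024) is $H D_{\rm FG}$, where
$$D_{\rm FG}=\int_0^{t_0}\frac{1-q}{G}\,(dN_1-Y^w\lambda\,dt).$$

**Theorem 7.** *The pseudo-likelihood is a boundary case.* Conditionally on $X$:

(a) As the constant $m\to\infty$,
$$\ell\{\alpha(\lambda,-m,G)\}+m\int G^{-1}dN_2\longrightarrow\ell_{\rm FG}(\lambda).$$
The added term does not involve $\lambda$.

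(b) $D_{\rm FG}$ equals $D_{c_0}$ evaluated at $(\alpha_1,\alpha_2)=(\lambda,0)$.

(c) If $\lambda=\lambda^0$, then
$$E_{\alpha^0,G^0}D_{\rm FG}=\int_0^{t_0}q\,F_2^0\,d(G^0/G).$$

The Fine–Gray method is therefore maximum likelihood under the working assumption that competing events almost never occur. Theorem 2 explains why this assumption is harmless when $G$ is correct. The second route to consistency is lost, because the assumption is false whenever a competing risk is present.

Part (c) corrects two statements of Li et al. (2024). First, a correct CIF does not make their estimating function unbiased under a wrong censoring model. Second, their function is not the EIF when censoring can occur in $(0,t_0)$. To see this, take $G^0=G^{1+\epsilon}$ in one arm with such censoring. Then $\Psi$ does not change with $\epsilon$, while the mean in (c) has derivative $\int_0^{t_0}qF_2^0\,d\log G<0$. The estimator of Theorem 6 has both properties.

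## 5 Discussion

For each censoring curve there is one quantity, $\eta_2^G$, whose fixed value makes the ordinary likelihood a proper criterion for the CIF. The same quantity is conserved by efficient targeting, and sending it to $-\infty$ produces the Fine–Gray weights. Theorems 1–4 assume no regression structure, so the likelihood can also serve as a loss for transformation models or flexible learners.

The results assume hazards bounded above and below and positivity of censoring. When $G$ is estimated and one initial estimator is inconsistent, we prove consistency only. Each likelihood evaluation requires solving (4) or (6) for every covariate pattern. We have not studied finite-sample performance.

## Web Appendix A: Basic Identities and Proof of Theorem 1

Constants in $\lesssim$ and $\asymp$ depend only on $\tau$ and on bounds for the functions involved, including $1/G(\tau)$.

**A.1 Identities.** We have $E\,dN_j=Gf_j^0dt$ and $EY=GS^0$. Therefore
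$$E_{\alpha^0,G}\,\ell(\alpha)=\sum_j\int Gf_j^0\log\alpha_j-\int GS^0\alpha_+ .$$
Substituting $S^0(s)=1-\int_0^s(f_1^0+f_2^0)$ and exchanging integrals gives (3). The same display gives
$$K_G(\tilde\alpha,\alpha)=\sum_j\int G\tilde S\Big(\tilde\alpha_j\log\frac{\tilde\alpha_j}{\alpha_j}-\tilde\alpha_j+\alpha_j\Big)\asymp\|\tilde\alpha-\alpha\|_2^2. \tag{A1}$$
From (3),
$$K_G(\alpha,\tilde\alpha)+K_G(\tilde\alpha,\alpha)=\sum_j\langle f_j-\tilde f_j,\ \eta_j^G[\alpha]-\eta_j^G[\tilde\alpha]\rangle. \tag{A2}$$

A dot denotes the derivative at $\epsilon=0$ along $\alpha_je^{\epsilon z_j}$. The score of this path is $U(\alpha;z)=\sum_j\int z_j(dN_j-Y\alpha_jdt)$. Differentiate (3) and subtract the case $\alpha^0=\alpha$, in which the score has mean zero. This yields
$$E_{\alpha^0,G}U(\alpha;z)=\sum_j\int GS^0z_j(\alpha_j^0-\alpha_j)=\sum_j\langle f_j^0-f_j,\ \dot\eta_j^G[z]\rangle. \tag{A3}$$
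Differentiating (A3) in $\alpha^0$ at $\alpha$, in direction $\tilde z$, gives
$$\sum_j\int Gf_jz_j\tilde z_j=\sum_j\langle\dot f_j[\tilde z],\ \dot\eta_j^G[z]\rangle. \tag{A4}$$
The left side is the covariance of the two scores. The identity extends to $z,\tilde z\in L_2$ by continuity.

**A.2 Proof of Theorem 1.** Put $g=G(\tau)$ and $M=\exp(\|\eta\|_\infty/g)$, and consider (4) for $\sigma\in(0,1]$. Its integrands are locally Lipschitz in $(S,R)$ on $\{S>0\}$, uniformly in $t$.

Going backward from $\tau$, we have $S\ge\sigma$ and $R\ge0$. Hence $\alpha_2\le M$ and $R\le\sigma^{-1}+\tau M$, and Gronwall's inequality gives $S\le2e^{M\tau}$. The solution therefore exists on $[0,\tau]$ and is continuous in $\sigma$.

Since $-d\log S/dt=f_1/S+\alpha_2$, we have $R\ge g\log(S/\sigma)$. Because $G\le1$, it follows that $\alpha_2\le Me^{-R}\le M(\sigma/S)^g$. Thus
$$S(0)\le\sigma+F_1(\tau)+\tau M\sigma^gS(0)^{1-g}.$$
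As $F_1(\tau)<1$, this gives $S(0)<1$ for small $\sigma$. At $\sigma=1$ we have $S(0)>1$. Some $\sigma$ therefore gives $S(0)=1$, and $(f_1/S,\alpha_2)$ is a pair with the required $\lambda$ and $\eta$.

For this $\sigma$ the display gives $1-F_1(\tau)\le(1+\tau M)\sigma^g$. Consequently $\|\log\alpha_j\|_\infty$ is bounded in terms of $\tau$, $g$, $\|\log\lambda\|_\infty$ and $\|\eta\|_\infty$.

If two pairs share $\lambda$ and $\eta_2^G$, the right side of (A2) vanishes, so they agree almost everywhere. They then share $S$ and $R$, and hence agree everywhere. ∎

**A.3 Stability.** Write $|u|_*(t)=|u(t)|+\|u\|_2$.

**Lemma A.** The map $\log\lambda\mapsto\log\alpha(\lambda,\eta,G)$ is continuously differentiable on $\mathcal B$. Denote its derivative in direction $u$ by $z[u]$. For two sets of arguments, put
$$d=|\log\lambda-\log\tilde\lambda|_*+|\eta-\tilde\eta|_*+|G-\tilde G|_* .$$
Then, pointwise in $t$,
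$$|z[u]|\lesssim|u|_*,\qquad |\log\alpha-\log\tilde\alpha|\lesssim d,\qquad |z[u]-\tilde z[u]|\lesssim\|u\|_\infty\,d .$$

*Proof.* The map $\Phi:\log\alpha\mapsto(\log\lambda,\eta_2^G)$ is smooth in the supremum norm. Put $\alpha\cdot z=\alpha_1z_1+\alpha_2z_2$. Then $\dot\Phi z=(z_1,Gz_2)+Wz$, where
$$(Wz)_1(t)=-\int_0^t\alpha\cdot z+\frac{\int_0^tf_1(s)\{z_1(s)-\int_0^s\alpha\cdot z\}ds}{1-F_1(t)},\qquad (Wz)_2(t)=\int_t^\tau G\,\alpha\cdot z .$$
The operator $W$ has a bounded kernel, and $\|Wz\|_\infty+\mathrm{TV}(Wz)\lesssim\|z\|_2$.

If $u$ is the first component of $\dot\Phi z$, then $\dot f_1=f_1(u-\int_0^t\lambda u)$. So (A4) with $\tilde z=z$ gives $\|z\|_2^2\lesssim\|\dot\Phi z\|_2\|z\|_2$. Since $W$ is compact on $L_2$, the Fredholm alternative shows that $\dot\Phi$ is invertible there. The equation $(z_1,Gz_2)=\dot\Phi z-Wz$ then gives
$$|z|\lesssim|\dot\Phi z|_* . \tag{A5}$$
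Hence $\dot\Phi$ is also invertible on $\mathcal B^2$. The inverse function theorem gives differentiability and the first bound.

When $G=\tilde G$, the second bound follows by integrating (A5) along a segment in $(\log\lambda,\eta)$. In general, use $\tilde\alpha=\alpha(\tilde\lambda,\eta_2^G[\tilde\alpha],G)$ and $|\eta_2^G[\tilde\alpha]-\tilde\eta|\lesssim|G-\tilde G|_*$.

For the third bound, note that
$$\dot\Phi(z[u]-\tilde z[u])=(0,(\tilde G-G)\tilde z_2[u])+(\tilde W-W)\tilde z[u].$$
The formula for $W$ bounds the right side by a multiple of $\|u\|_\infty d$. Now apply (A5). ∎

## Web Appendix B: Proofs of Theorems 2 and 3

**Theorem 2.** Apply (3) with censoring curve $G^0$ to $\ell(\bar\alpha)-\ell(\alpha)$, first under $\alpha^0$ and then under $\bar\alpha$. Subtraction gives
$$E_{\alpha^0,G^0}\{\ell(\bar\alpha)-\ell(\alpha)\}-K_{G^0}(\bar\alpha,\alpha)=\sum_j\langle f_j^0-\bar f_j,\ \eta_j^{G^0}[\bar\alpha]-\eta_j^{G^0}[\alpha]\rangle.$$
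The term $j=1$ vanishes because $\bar f_1=f_1^0$. In the term $j=2$ we may replace $G^0$ by $G^0-G$, because $\eta_2^G[\bar\alpha]=\eta_2^G[\alpha]$. This proves (5).

The remainder vanishes if $G=G^0$. It also vanishes if $\eta=\eta_2^G[\alpha^0]$, since then $\bar\alpha=\alpha^0$ by Theorem 1. Uniqueness of the maximum follows from (A1). ∎

**Theorem 3(a).** Sufficiency follows from the preceding display. For necessity, write $e_j(f)=\eta_j^G[\Gamma(f)]$ and fix $f,\tilde f\in\mathcal F$. Choose $\rho>0$ with $3\rho\tau<1-\max(\int f,\int\tilde f)$. Any cause-1 density on the segment from $f$ to $\tilde f$, combined with any cause-2 density taking values in $[\rho,3\rho]$, comes from a pair.

Take $r,\tilde r$ on this segment and two such cause-2 densities $p,\tilde p$. Apply properness with truth $(r,p)$ against $\tilde r$, and with truth $(\tilde r,\tilde p)$ against $r$. Adding the inequalities and using (3) gives
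$$\langle r-\tilde r,\ e_1(r)-e_1(\tilde r)\rangle+\langle p-\tilde p,\ e_2(r)-e_2(\tilde r)\rangle\ge0.$$
Choose $\tilde p=2\rho$ and $p=2\rho-\rho\,\mathrm{sign}\{e_2(r)-e_2(\tilde r)\}$. Then
$$\rho\,\|e_2(r)-e_2(\tilde r)\|_1\le\langle r-\tilde r,\ e_1(r)-e_1(\tilde r)\rangle .$$
Apply this to consecutive points $f+(k/m)(\tilde f-f)$, $k=0,\dots,m$, and sum. The right sides telescope, so
$$\rho\,\|e_2(\tilde f)-e_2(f)\|_1\le m^{-1}\langle\tilde f-f,\ e_1(\tilde f)-e_1(f)\rangle .$$
Letting $m\to\infty$ completes the proof. ∎

**Theorem 3(b).** Take $\alpha$ in the range of $\Gamma$. For a small constant $w>0$, define a pair by
$$\tilde\alpha_2=\alpha_2\exp\Big(-\frac{w}{G}\int_t^\tau G\Big),\qquad \tilde\alpha_1=\alpha_++w-\tilde\alpha_2 .$$
Then $\eta_2^G[\tilde\alpha]=\eta_2^G[\alpha]$. By part (a) and (A2), $\tilde\alpha=\Gamma(\tilde f_1)$ almost everywhere. Part (a) for $\tilde G$ now gives $\eta_2^{\tilde G}[\tilde\alpha]=\eta_2^{\tilde G}[\alpha]$, which reads
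$$\frac{\tilde G(t)}{\int_t^\tau\tilde G}=\frac{G(t)}{\int_t^\tau G}\quad\text{for almost every }t.$$
Thus $\log\int_t^\tau\tilde G-\log\int_t^\tau G$ is constant, and $\tilde G$ is proportional to $G$ almost everywhere. ∎

## Web Appendix C: Proof of Theorem 4

The integrand of (6) is locally Lipschitz in $R_b$. It is nonpositive when $R_b\ge\|b\|_\infty$ and nonnegative when $R_b\le-\|b\|_\infty$. Hence the unique backward solution satisfies $|R_b|\le\|b\|_\infty$ and exists on $[0,\tau]$.

Equation (6) says that $R_b=\int_t^\tau G(\alpha^b_+-\alpha_+)$. By (1),
$$\eta_1^G[\alpha^b]=\eta_1^G[\alpha]+b,\qquad \eta_2^G[\alpha^b]=\eta_2^G[\alpha]. \tag{C1}$$
By (A2) and (1), a pair is determined by $(\eta_1^G,\eta_2^G)$. This proves the description of the family and the composition law.

By the composition law, it suffices to differentiate $\ell(\alpha^{\epsilon c})$ at $\epsilon=0$. The solution of (6) is smooth in $\epsilon$, and its derivative satisfies $\dot R=\int_t^\tau(\alpha_1c-\alpha_+\dot R)$. The unique solution of this linear equation is $Q_c$. The log-hazards therefore move in the direction $z=((c-Q_c)/G,\,-Q_c/G)$, for which $U(\alpha;z)=D_c(\alpha)$. ∎

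## Web Appendix D: Asymptotic Properties

Empirical process bounds are applied to each fold conditionally on the other, and then averaged.

**D.1 Proof of Theorem 5.** Let $\mathcal T=\{\gamma^\top Z+k(t):k\in L_2\}$. On this space $\|\cdot\|^2\asymp|\gamma|^2+\|k\|_2^2$, because $\mathrm{var}(Z)$ is nonsingular. Write $U_\theta[u]$ for the derivative of $\ell(\alpha_\theta)$ in direction $u$, and put $r=\|\hat\theta-\theta_0\|$.

*Step 1: empirical processes.* Lemma A gives
$$|\ell(\alpha_\theta)-\ell(\alpha_{\tilde\theta})|\lesssim|\beta-\tilde\beta|+\|h-\tilde h\|_2+\int|h-\tilde h|\,d(N_1+N_2).$$
The maximizer therefore exists, by Helly's selection theorem. The analogous bound holds for $U_\theta[u]$ jointly in $(\theta,u)$, when $u$ ranges over a fixed multiple of $\Theta$.

Functions with bounded supremum norm and variation have $L_2$ bracketing entropy $O(1/\varepsilon)$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). Event times have bounded densities, so both classes inherit this entropy bound in $L_2(P)$, uniformly in the initial estimates.

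For a uniformly bounded class with this entropy, their Lemma 3.4.2 gives
$$E\sup_{P\phi^2<\delta^2}|\sqrt n(\mathbb P_n-P)\phi|\lesssim\delta^{1/2}+(\delta\sqrt n)^{-1}.$$
So $\mathbb P_n-P$ is uniformly $O_p(n^{-1/2})$ on these classes. It is $o_p(n^{-1/2})$ on a difference of members, or of a member and a fixed bounded function, whose $L_2(P)$ norm is $o_p(1)$.

*Step 2: consistency and rate.* Since $\alpha^0=\alpha(\lambda^0,\eta_2^{\hat G}[\alpha^0],\hat G)$, Lemma A gives
$$\|\alpha_\theta-\alpha^0\|\lesssim\|\theta-\theta_0\|+\delta_\alpha .$$
Also $\|\theta-\theta_0\|\lesssim\|\alpha_\theta-\alpha_{\theta_0}\|$. Combining (5), (A1), the Cauchy–Schwarz inequality and the definition of $\hat\theta$, we obtain
$$r^2\lesssim\big|(\mathbb P_n-P)\{\ell(\alpha_{\hat\theta})-\ell(\alpha_{\theta_0})\}\big|+\delta_\alpha\delta_G .$$
This proves (a). Under (b), $\delta_\alpha\delta_G=o_p(n^{-1/2})$, and a second use of Step 1 gives $r=o_p(n^{-1/4})$.

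*Step 3: the least favorable direction.* Let $\alpha^*=\alpha(\lambda^0,\eta_2^{G^0}[\alpha^\dagger],G^0)$. At this point, denote the derivative of Lemma A by $z^*[u]$, the score by $U^*[u]$, and the derivative of $\eta_1^{G^0}$ by $c^*[u]$. Put $Jv=f_1^0(v-\int_0^t\lambda^0v)$. Since $\eta_2^{G^0}$ is held fixed, (A4) gives
$$I(u,v):=E\sum_j\int G^0f_j^*\,z_j^*[u]\,z_j^*[v]=E\langle c^*[u],Jv\rangle .$$
As $\dot\Phi$ is boundedly invertible, $I(u,u)\asymp\|u\|^2$. Fix a vector $e$. By the Riesz theorem there is $u^*=\gamma^{*\top}Z+k^*\in\mathcal T$ with $I(u^*,\gamma^\top Z+k)=e^\top\gamma$ for all $(\gamma,k)$.

We show that $k^*$ has bounded variation. The formula for $\dot\Phi$ gives $c^*[u^*]=G^0k^*+w$, where
$$w=G^0\{\gamma^{*\top}Z-(Wz^*[u^*])_1\}+(Wz^*[u^*])_2$$
has bounded supremum norm and variation, uniformly in $X$. The condition $I(u^*,k)=0$ for all $k\in L_2$ then implies, almost everywhere,
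$$k^*(t)=\frac{E\{\lambda^0(t)\int_t^\tau f_1^0\,c^*[u^*]-f_1^0(t)w(t)\}}{E\{f_1^0(t)G^0(t)\}} .$$
The functions $\lambda^0$, $f_1^0$ and $G^0$ have uniformly bounded variation, and the denominator is bounded below. The right side is therefore a version of $k^*$ with bounded variation.

*Step 4: the mean score.* Apply (A3) at $\alpha_{\hat\theta}$ with censoring curve $G^0$, for $\|u\|_\infty\lesssim1$. Because $\dot\eta_2^{\hat G}=0$, we may replace $\dot\eta_2^{G^0}$ by $\dot\eta_2^{G^0-\hat G}$. The term $j=2$ is thus $O\{\delta_G(r+\delta_\alpha)\}=o_p(n^{-1/2})$.

In the term $j=1$, the difference $f_{1,\hat\theta}-f_1^0$ equals $J(\hat\theta-\theta_0)$ up to an error of $L_1$ norm $O(r^2)$. By Lemma A, $\dot\eta_1^{G^0}$ differs from $c^*[u]$ by $o_p(n^{-1/4})$ in $\|\cdot\|$. Therefore, uniformly in such $u$,
$$PU_{\hat\theta}[u]=-I(u,\hat\theta-\theta_0)+o_p(n^{-1/2}). \tag{D1}$$
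Identity (A3) also gives $PU^*[u]=0$.

*Step 5: linearization.* The set $\Theta$ is convex and contains $\theta_0\pm\kappa u^*$ for some $\kappa>0$. Optimality gives $\mathbb P_nU_{\hat\theta}[\theta_0\pm\kappa u^*-\hat\theta]\le0$. Hence
$$\kappa\,|\mathbb P_nU_{\hat\theta}[u^*]|\le\mathbb P_nU_{\hat\theta}[\hat\theta-\theta_0]=o_p(n^{-1/2}),$$
by Step 1 and (D1). Lemma A shows that $U_{\hat\theta}[u^*]\to U^*[u^*]$ in $L_2(P)$. Using Step 1 and (D1) once more,
$$e^\top(\hat\beta-\beta_0)=\mathbb P_nU^*[u^*]+o_p(n^{-1/2}).$$
This proves (b).

*Step 6: efficiency.* If $\alpha^\dagger=\alpha^0$, then $\alpha^*=\alpha^0$. The tangent space is spanned by covariate scores, censoring scores, and the event scores $U(\alpha^0;\tilde z)$ for which $\log\lambda$ moves in a direction $v=\gamma^\top Z+k\in\mathcal T$.

The function $U^*[u^*]$ is such an event score, so it is orthogonal to the first two kinds. By (A4), its covariance with $U(\alpha^0;\tilde z)$ is $E\langle c^*[u^*],Jv\rangle=e^\top\gamma$, however the competing event moves. It is thus a gradient of $e^\top\beta$ lying in the tangent space, and hence the EIF. ∎

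**D.2 Proof of Theorem 6.** By Theorem 4, the score in $\epsilon$ is $\varphi_\epsilon=\hat HD_{c_0}(\hat\alpha_\epsilon)$, computed with $\hat G$. Both $\varphi_\epsilon$ and $m_\epsilon$ are bounded and Lipschitz in $\epsilon\in[-B,B]$, so the bounds of Step 1 apply.

In (A3), write $\dot\eta_j^{G^0}=\dot\eta_j^{\hat G}+\dot\eta_j^{G^0-\hat G}$ and use (C1). The first part contributes $\hat H\{F_1^0(t_0)-\hat F_{1,\epsilon}(t_0)\}$ to the conditional mean of $\varphi_\epsilon$. Averaging over $X$ gives
$$|P(\varphi_\epsilon+m_\epsilon)-\Psi|\lesssim\|\hat\alpha_\epsilon-\alpha^0\|\,(\delta_G+\delta_\pi). \tag{D2}$$

Let $\hat r=\|\hat\alpha_{\hat\epsilon}-\alpha^0\|$. By (C1) and $|\hat H|\ge1$, we have $|\hat\epsilon|\lesssim\hat r+\delta_\alpha$. Comparing the likelihoods at $\hat\epsilon$ and $0$, and using (A1),
$$\hat r^2\lesssim\delta_\alpha^2+|\hat\epsilon|\sup_\epsilon|(\mathbb P_n-P)\varphi_\epsilon| .$$
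Thus $\hat r+|\hat\epsilon|=O_p(\delta_\alpha+n^{-1/2})$. This proves consistency when $\delta_\alpha=o_p(1)$.

In that case $\hat\epsilon$ is interior with probability tending to one. Whenever it is interior, $\mathbb P_n\varphi_{\hat\epsilon}=0$, and so
$$\hat\Psi-\Psi=(\mathbb P_n-P)(\varphi_{\hat\epsilon}+m_{\hat\epsilon})+\{P(\varphi_{\hat\epsilon}+m_{\hat\epsilon})-\Psi\}. \tag{D3}$$
Under the conditions of the second assertion, the term in braces is $o_p(n^{-1/2})$ by (D2), and $\varphi_{\hat\epsilon}+m_{\hat\epsilon}\to D^*+\Psi$ in $L_2(P)$. The expansion follows.

It remains to treat $\delta_G+\delta_\pi=o_p(1)$. For any pair $\tilde\alpha$, (3) and (C1) give
$$\langle b,f_1^b-\tilde f_1\rangle=K_G(\alpha^b,\alpha)+K_G(\tilde\alpha,\alpha^b)-K_G(\tilde\alpha,\alpha)\ge-K_G(\tilde\alpha,\alpha).$$
Take $b=\epsilon\hat Hc_0$, and choose $\tilde\alpha$ with constant hazards and $\tilde F_1(t_0)$ arbitrarily near $1$, or near $0$. It follows that $\hat F_{1,\epsilon}(t_0)$ tends uniformly to $1$ as $\epsilon\hat H\to\infty$, and to $0$ as $\epsilon\hat H\to-\infty$. Hence $m_{\pm B}\to\pm1$ uniformly as $B\to\infty$.

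Since $|\Psi|<1$, (D2) shows that for large fixed $B$ we have $\mathbb P_n\varphi_B<0<\mathbb P_n\varphi_{-B}$ with probability tending to one. The maximizer is then interior, and (D2) and (D3) give consistency. ∎

## Web Appendix E: Proof of Theorem 7

(a) With $\eta=-m$, system (4) gives $\alpha_2\le e^{-m}$. Hence, uniformly in $t$, we have $F_2\to0$, $\alpha_1=\lambda(1-F_1)/S\to\lambda$ and $R\to\int_t^\tau G\lambda$. The left side of the claim equals
$$\int\log\alpha_1\,dN_1-\int Y\alpha_+\,dt-\int\frac RG\,dN_2 .$$
By Fubini's theorem, the last integral converges to $\int(Y^w-Y)\lambda\,dt$.

(b) At $(\lambda,0)$ we have $Q_{c_0}=qc_0$. Since $dq=-(1-q)\lambda\,dt$ and $q(t_0)=0$, Fubini's theorem gives
$$\int_0^{t_0}\frac{1-q}{G}(Y^w-Y)\lambda\,dt=\int_0^{t_0}\frac qG\,dN_2 .$$
This is the required equality.

(c) By (b) and the relation $f_1^0-S^0\lambda^0=\lambda^0F_2^0$,
$$E\,D_{\rm FG}=\int_0^{t_0}\frac{G^0}{G}\{(1-q)\lambda^0F_2^0-qf_2^0\}\,dt=-\int_0^{t_0}\frac{G^0}{G}\,d(qF_2^0).$$
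Integration by parts completes the proof, since $qF_2^0$ is continuous and vanishes at $0$ and $t_0$. ∎
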